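# Nonlinear Robust PCA with Unrestricted VAE Decoders: The Exact Phase Diagram

Claude

*Autonomous unpublished manuscript*

**Abstract.** A variational autoencoder (VAE) with an affine decoder mean is known to solve robust PCA. Dai, Wang, Aston, Hua and Wipf conjectured that deep decoders do the same for nonlinear manifolds, provided that their capacity is kept in check. We determine what happens with no limit on capacity. The data lie on a $k$-dimensional $C^1$ manifold in general position in $\mathbb R^d$, and $s$ coordinates of every sample carry gross errors. The decoder variances are optimized entrywise above a floor $\alpha$, and the KL term has weight $\beta$. As $\alpha\to0$, minimizers over all encoders and decoders recover the clean samples and their distribution when $\beta_*<\beta<(d-s)/k$ and $n\gg\alpha^{-(k+s/\beta)/2}$. Recovery fails on the other side of each of these three boundaries. The threshold $\beta_*$ is explicit and always exceeds one. For Gaussian errors, any corruption rate below one can be handled with $k$ proportional to $d$. We also prove recovery guarantees for Gaussian encoders, and for ReLU decoders with $N$ weights once $n\gg N\log(1/\alpha)$. At the standard weight $\beta=1$, by contrast, an unrestricted decoder copies the errors even with infinite data.

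## 1 Introduction

Consider $n$ independent samples $x^{(i)}\in\mathbb R^d$. Each is obtained from a point $\ell^{(i)}$ of an unknown $k$-dimensional manifold by corrupting $s$ coordinates at unknown positions, and we wish to recover the $\ell^{(i)}$. When the manifold is a subspace, this is robust PCA (RPCA) (Candès et al., 2011; Chandrasekaran et al., 2011).

A VAE (Kingma and Welling, 2014; Rezende et al., 2014) has a prior $p=\mathcal N(0,I_\kappa)$, a decoder mean $f:\mathbb R^\kappa\to\mathbb R^d$, and an encoder distribution $q_i$ for each sample. We study the cost

$$
\mathcal L(f,q)=\frac1n\sum_{i=1}^n\left\{\mathbb E_{z\sim q_i}\sum_{j=1}^d\min_{v\in V_\alpha}\left[\frac{(x^{(i)}_j-f_j(z))^2}{v}+\log v\right]+2\beta\,\mathrm{KL}(q_i\|p)\right\}.\tag{1}
$$

The diagonal decoder covariance has been optimized out sample by sample. Dai et al. (2018) do this in their experiments to model a covariance network of infinite capacity, and they impose a floor $\alpha$ in their analysis. Their objective has $\beta=1$; general weights are due to Higgins et al. (2017). We treat two sets of admissible variances:

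$$
V_\alpha=[\alpha,\infty)\quad(\textit{plain}),\qquad\qquad V_\alpha=\{\alpha\}\cup[\sqrt\alpha,\infty)\quad(\textit{gapped}).
$$

The plain set is theirs. The gapped set requires each variance to be either at the floor or well above it.

Dai et al. analyze two extremes. For affine $f$, they show that VAE minimizers solve RPCA as $\alpha\to0$. For very flexible $f$, they show that the model can memorize the training set. Their Hypothesis (i), supported by empirical phase transition plots, is that deep decoders between these extremes act as a nonlinear RPCA.

Later analyses of nonlinear decoders concern uncorrupted manifolds and a scalar decoder variance (Dai and Wipf, 2019; Koehler et al., 2022; Zheng et al., 2022; Lu et al., 2025). Outside the VAE literature, Lyu et al. (2019) bound the error of a patchwise convex program for nonlinear RPCA. Their theorem uses neighborhoods of the clean points and a sufficiently small corruption rate, and the bound contains a curvature term. Compression has also long been used for denoising (Natarajan, 1995; Donoho, 2002; Weissman and Ordentlich, 2005; Zafari et al., 2025). In that work the distortion or its level is matched to the noise, whereas (1) contains no model of the error law.

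Our contributions are the following.

1. We find the phase diagram of (1) over all encoders and decoders. Its three boundaries are explicit, and each has a matching converse. In particular, outlier removal needs no control of decoder capacity.
2. We prove recovery guarantees for Gaussian encoders and any decoder class containing the ground truth, including deep ReLU networks with surplus latent dimensions. Recovery is exact in the limit for gapped variances. For plain variances the error is exponentially small in the inverse coherence of the manifold.
3. We show that the standard weight $\beta=1$ fails for unrestricted decoders, even with Gaussian encoders and infinite data.

Sections 2, 3 and 4 present these results in turn, and Section 5 discusses their scope. Proofs are in the appendices.

**Notation:** For a set $A$ of coordinates, $y_A$ is the corresponding subvector, and $Dg$ is the Jacobian of $g$. Limits are taken along a sequence $\alpha\to0$, $n\to\infty$, with the data distribution, $\kappa$ and $\beta$ fixed. We write $o_P(1)$ for a term that tends to zero in probability. Unless stated otherwise, results hold for both choices of $V_\alpha$.

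## 2 Unrestricted Decoders and Nonlinear Robust PCA

Let $s\ge1$, $\nu=s/d$ and $m=d-s$. Let $u$ have a continuous positive density $\varrho$ on an open set $U\subset\mathbb R^k$, and let $g:U\to\mathbb R^d$ be $C^1$. Let $\xi\in\mathbb R^d$ be a random error vector, and let $S$ be a uniformly random set of $s$ coordinates, independent of $(u,\xi)$. A sample is

$$
\ell=g(u),\qquad x_j=\ell_j+\xi_j\,\mathbf 1\{j\in S\}.
$$

We write $T$ for the complement of $S$, and assume the following throughout.

- **(A1)** Every $k\times k$ minor of $Dg$ is nonzero on $U$. For some integer $h$ with $k\le h<m$, the points $g(u)$ and $g(u')$ agree in at most $h$ coordinates whenever $u\ne u'$.
- **(A2)** Given $u$, the $\xi_j$ are independent and have densities bounded by a fixed constant.
- **(A3)** Either $2s+h<d$, or $\log\binom d{h+1}\le\binom{m-h}2\frac m{sd}$.

The set $U$ may be disconnected, so manifolds of any topology and their unions are covered up to null sets. After almost any linear map into $\mathbb R^d$, an injective immersion satisfies (A1) with $h=2k$, provided $2k<m$ (Appendix A). The errors may be biased and may depend on the clean point. For every $\nu<1$, the second option in (A3) holds when $h+1\le c(\nu)d$, for a constant $c(\nu)>0$.

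### 2.1 Main Result and Interpretation

The error law enters through one number:

$$
\Lambda_\beta=\operatorname*{ess\,sup}_u\ \max_j\ \sup_{t\in\mathbb R}\ \mathbb E\left[\left|\frac{\xi_j}{\xi_j-t}\right|^{1/\beta}\,\middle|\,u\right],\qquad \chi=\nu\Lambda_\beta .
$$

Put $\beta_*=\inf\{\beta:\nu\Lambda_\beta<1\}$. Then $\chi>1$ for $\beta<\beta_*$ and $\chi<1$ for $\beta>\beta_*$, and always $\beta_*>1$ (Appendix A). The critical sample size is

$$
n_*=\alpha^{-(k+s/\beta)/2}.
$$

For a tolerance $\delta\le1$, let $\mathrm{err}(y,\ell)=\sum_j\min\{1,|y_j-\ell_j|/\delta\}$ and

$$
\mathrm{Err}_\delta=\frac1n\sum_i\mathbb E_{q_i}\,\mathrm{err}\big(f(z),\ell^{(i)}\big),\qquad
\mathrm{Hit}_\delta=\frac1n\sum_i q_i\big(\|f(z)-\ell^{(i)}\|_\infty\le\delta\big).
$$

Thus $\mathrm{Err}_\delta$ bounds the average number of entries per sample that are wrong by $\delta$ or more. We call $\delta=\delta_\alpha\le 1$ *admissible* if $\delta/\sqrt\alpha\to\infty$.

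**Theorem 1.** *Let $\kappa\ge1$. Let $(f,q)$ come within $o(1)$ of the infimum of (1) over all Borel decoders and all encoder distributions.*

*(a) **Recovery.** Suppose that $\chi<1$, $\beta<m/k$ and $n/n_*\to\infty$. Then $\mathrm{Err}_\delta=o_P(1)$ for every admissible $\delta$. Moreover, the law of $f(z)$ under the prior converges weakly, in probability, to the law of $\ell$.*

*(b) **Too little regularization.** If $\chi>1$, there is $c>0$ such that $\mathrm{Err}_1\ge c$ with probability tending to one. If $\beta\le1$, the model reproduces the corrupted samples: for every fixed $\delta>0$,*

$$
\frac1n\sum_iq_i\big(\|f(z)-x^{(i)}\|_\infty>\delta\big)=o_P(1).
$$

*(c) **Too much regularization or too few samples.** Suppose that $\beta>m/k$, or that $\beta<m/k$ and $n/n_*\to0$. Then for every $\eta>0$ there is a fixed $\delta>0$ such that $\mathrm{Hit}_\delta\le\eta$ with probability tending to one.*

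Some remarks help to interpret this result.

- **The meaning of $\chi$.** The decoder could reserve a little prior mass for copies of the manifold shifted by $t$ in coordinate $j$. Only the fraction $\nu$ of samples corrupted at $j$ can use such a copy. For these, the tempered likelihood is multiplied by $|\xi_j/(\xi_j-t)|^{1/\beta}$. So $\chi$ is the best return on that mass. Part (a) shows that when this simple strategy loses, no other way of encoding the errors wins.
- **High corruption rates.** For centered Gaussian errors of any variance, $\Lambda_2<4/3$. Hence $\beta=2$ gives $\chi<1$ for all $\nu\le3/4$. More generally, $\Lambda_\beta\le(4/3)^{2/\beta}$ for $\beta\ge2$. For every $\nu<1$, the window for $\beta$ is therefore nonempty when $k/d$ is below a positive constant depending only on $\nu$. Replacing entries of bounded data by Gaussian or uniform values also gives a finite $\beta_*$.
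- **The sample size.** Dai et al. exhibit memorization for fixed $n$ as $\alpha\to0$. Theorem 1 locates the end of the small-sample regime at $n_*$, with no logarithmic gap. As $\beta\uparrow m/k$, the exponent $k+s/\beta$ decreases to $k/(1-\nu)$, which does not involve the ambient dimension.
- **Generation.** The trained decoder mean generates the clean distribution, although no training sample is clean.

## 3 Gaussian Encoders and Deep ReLU Decoders

We now restrict the encoders to Gaussians, and allow the decoder to be a network of any architecture. Call the data *tame* if:

- $u\sim\mathcal N(0,I_k)$, $g$ extends to a Lipschitz map on $\mathbb R^k$, and $\mathbb E\|\xi\|<\infty$;
- for each set $J$ of $k$ coordinates, $g_J$ is boundedly many-to-one on $U$ and $\log|\det Dg_J(u)|$ is integrable.

A ReLU generator satisfying (A1) meets these conditions on $g$, since it has finitely many affine pieces.

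**Theorem 2.** *Let the data be tame, with $\chi<1$, $\beta<m/k$ and $\kappa\ge k$. Let $\mathcal F_\alpha$ be any class of Borel decoders containing $z\mapsto g(z_1,\dots,z_k)$. Assume one of the following:*

*(i) $\mathcal F_\alpha$ has an $\alpha$-net of size $e^{o(n)}$ in the norm $\sup_z\|f(z)\|_\infty/(1+\|z\|)$;*

*(ii) $n/\log n\ge n_*$.*

*Fix $\tau\ge0$. Let $(f,q)$ come within $\tau+o(1)$ of the infimum of (1) over $f\in\mathcal F_\alpha$ and Gaussian $q_i$. Then for every admissible $\delta$,*

$$
\mathrm{Err}_\delta\le\frac{\Delta+\tau/(2\beta)}{\log(1/\chi)}+o_P(1).
$$

*For gapped variances, $\Delta=0$. For plain variances one can take $\Delta=e^{-1/(4\beta\lambda)}$, provided that the leverage scores of all the matrices $Dg_T(u)$ are at most $\lambda\le1/(6\beta k)$.*

The leverage scores of a matrix $D$ are the diagonal entries of $D(D^\top D)^{-1}D^\top$. They measure coherence, and their average here is $k/m$.

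- A fixed ReLU architecture with $N$ bounded weights is Lipschitz in those weights for the norm in (i). It therefore satisfies (i) once $n\gg N\log(1/\alpha)$. This is a form of Hypothesis (i) of Dai et al., with the KL weight raised above $\beta_*$.
- There is no upper bound on the fixed latent dimension $\kappa$. The network may be large enough to represent the identity map on $\mathbb R^d$.
- The bound is stable. An optimization error $\tau$ costs at most a proportional number of wrong entries, however small $\alpha$ is.
- For diagonal Gaussian encoders the theorem holds with $\Delta$ increased by $-\frac12\mathbb E\log\det R$. Here $R$ is $Dg_T^\top Dg_T$ rescaled to have unit diagonal.

## 4 Degeneracies at the Standard KL Weight

Theorem 1(b) rules out $\beta=1$ for flexible encoders. One might hope that Gaussian encoders regularize enough to repair this. They do not, even when overfitting to a finite sample is impossible.

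**Theorem 3.** *Let the data be tame and let $\beta=1$. Replace the sample average in (1) by the expectation over $x$. Let $(f,q)$ come within $O(1)$ of the infimum over all Borel decoders and all Gaussian encoders $q(\cdot\,|\,x)$, diagonal or full. Then for every fixed $\delta>0$,*

$$
\liminf_{\alpha\to0}\ \mathbb E\,\#\{j\in S:|f_j(z)-x_j|\le\delta\}\ \ge\ s-1 .
$$

So on average all but at most one of the errors in each sample are copied. To leading order in $\log(1/\alpha)$, an error costs the same whether the variance absorbs it or the latent code transmits it. A term of order $\log\log(1/\alpha)$ then breaks the tie in favor of transmission.

## 5 Discussion

With enough data, outlier removal by (1) is governed by the KL weight, and it survives unlimited decoder capacity. The weight must be large enough that errors are not worth encoding, and small enough that the manifold still is. The results have the following limits.

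- They concern entrywise optimized variances. We make no claim about a covariance that must be a function of $z$ alone.
- They are asymptotic in $\alpha$, with constants that may depend on $d$ and on the data distribution. The boundary cases $\chi=1$, $\beta=m/k$ and $n\asymp n_*$ are not covered.
- Sharpness is proved for unrestricted encoders. For Gaussian encoders our only converse is Theorem 3, and the lower threshold on $\beta$ could be smaller than $\beta_*$.
- We describe near-minimizers, and do not prove that gradient methods find them.

## Appendix A. Preliminaries

### A.1 Claims Made in Section 2

Let $g=Q\tilde g$, where $\tilde g$ is an injective $C^1$ immersion. By Fubini's theorem, for almost every $Q$ the minors of $Dg$ vanish only on a relatively closed null set, which we delete from $U$. For $|A|=2k+1$, consider the triples $(Q_A,u,u')$ with $u\neq u'$ and $Q_A(\tilde g(u)-\tilde g(u'))=0$. They form a $C^1$ manifold of dimension one less than the space of matrices $Q_A$, so its projection to that space is null. This is the usual Whitney argument, and it gives $h=2k$.

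Taking $t=0$ shows $\Lambda_\beta\ge1$. Jensen's inequality gives $\Lambda_{\beta'}\le\Lambda_\beta^{\beta/\beta'}$ for $\beta'>\beta$. Hence $\nu\Lambda_\beta\le1$ implies $\nu\Lambda_{\beta'}<1$, which gives the stated relation between $\chi$ and $\beta_*$. At a Lebesgue point $t\ne0$ where the conditional density of $\xi_j$ is positive, $\mathbb E[|\xi_j/(\xi_j-t)|\mid u]=\infty$. By Fatou's lemma, $\Lambda_\beta\to\infty$ as $\beta\downarrow1$, so $\beta_*>1$.

For $\psi\ge0$, rearrangement gives $\int\psi(r)|r-t|^{-1/2}dr\le(8\|\psi\|_1\|\psi\|_\infty)^{1/2}$. Apply this to $|r|^{1/2}$ times the error density. This shows $\Lambda_2<\infty$ for the replacement models. For a standard Gaussian, $\|\psi\|_1<0.823$ and $\|\psi\|_\infty<0.262$, so $\Lambda_2<4/3$. Rescaling the errors does not change $\Lambda_\beta$.

### A.2 The Kernel

Put $\epsilon=\sqrt\alpha$, $b=1/\beta$ and $L=\log(1/\epsilon)$. The letter $c$ denotes positive constants independent of $\alpha$, $n$ and $y$. We write $\mathbb P_n$ for the average over the samples, including their hidden variables $(u,S,\xi)$. Define

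$$
\phi(r)=\max_{v\in V_\alpha}(\alpha/v)^{b/2}e^{-br^2/(2v)},\qquad K(r)=\prod_{j=1}^d\phi(r_j).
$$

Then $\mathcal L=2\beta F+d\log\alpha$, where

$$
F=\frac1n\sum_i\Big\{-\mathbb E_{q_i}\log K\big(x^{(i)}-f(z)\big)+\mathrm{KL}(q_i\|p)\Big\}.
$$

The function $\phi$ is even and nonincreasing in $|r|$, with $\phi(0)=1$. Its unconstrained maximizer is $v=r^2$, so

$$
e^{-br^2/(2\alpha)}\le\phi(r)\le e^{-b/2}\epsilon^b|r|^{-b},\quad\text{with equality on the right if }|r|\ge\sqrt\epsilon.\tag{2}
$$

It follows that $\log\phi$ is $b\epsilon^{-3/2}$-Lipschitz, and that

$$
\frac{\phi(r')}{\phi(r)}\le\frac{\max\{|r|,\sqrt\epsilon\}^b}{|r'|^b}.\tag{3}
$$

Also $\phi(\epsilon t)\to\phi_0(t)$ uniformly. In the gapped case, $\phi_0(t)=e^{-bt^2/2}$. In the plain case, $\phi_0(t)=e^{-b\rho(t^2)/2}$, where $\rho(v)=v$ for $v\le1$ and $\rho(v)=1+\log v$ for $v>1$.

We use three standard facts.

- **Gibbs' inequality.** $\mathbb E_qH-\mathrm{KL}(q\|p)\le\log\mathbb E_pe^H$.
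- **Brunn's theorem.** Among parallel sections of a centrally symmetric convex body, the central one has the largest volume. The function $\prod_j\phi_0(r_j)$ is an average of indicators of centered boxes. Hence, for vectors $a_j$ spanning $\mathbb R^k$,

$$
\int_{\mathbb R^k}\prod_j\phi_0(a_j\cdot w+t_j)\,dw\le\int_{\mathbb R^k}\prod_j\phi_0(a_j\cdot w)\,dw.\tag{4}
$$

- **The relative Vapnik–Chervonenkis inequality** (see Anthony and Shawe-Taylor, 1993). For i.i.d. vectors of fixed dimension, with probability tending to one, every indicator $H$ of an axis-parallel box satisfies

$$
\mathbb P_nH\le2\,\mathbb EH+c\,\frac{\log n}n.\tag{5}
$$

The bound (5) passes to averages of such indicators. These include products of translates of $\phi$. They may also be multiplied by a fixed function of $u$ with values in $[0,1]$, which we treat as an extra coordinate.

**Lemma 4.** *Let $\omega$ be the indicator of a compact subset of $U$. For tame data we also allow $\omega=\min\{1,\min_{|J|=k}|\det Dg_J|\}$. For $|T|=m$ and $y\in\mathbb R^d$, consider*

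$$
\int_U\omega(u)\prod_{j\in T}\phi\big(g_j(u)-y_j\big)\,du .
$$

*If $bm>k$, this integral is at most $c\epsilon^k$. For some $\theta>0$, the part where $\|g_T(u)-y_T\|_\infty>R\epsilon$ is at most $c\epsilon^kR^{-b\theta}$. If $bm<k$, the part where $\|g_T(u)-y_T\|_\infty\le\delta$ is at most $c\epsilon^{bm}\delta^{k-bm}$. The constants do not depend on $R$ or $\delta$.*

*Proof.* For $|J|=k$, the image of $\omega\,du$ under $g_J$ has a bounded density. In the tame case this is the area formula. In the compact case, cover the set by finitely many neighborhoods on which $g_J$ is injective with determinant bounded away from zero.

For $a_j\ge0$, choosing the $k$ largest terms shows that

$$
\prod_{j\in T}a_j\le\sum_{J\subset T,\,|J|=k}\ \prod_{j\in J}a_j^{m/k}.
$$

After a change of variables, each term of the sum is bounded by a product of $k$ one-dimensional integrals. By (2), $\int\phi^a\le c\epsilon$ if $ab>1$, and $\int_{-\delta}^\delta\phi^a\le c\epsilon^{ab}\delta^{1-ab}$ if $ab<1$. This proves the first and last claims. For the tail, choose $\theta>0$ with $(1-\theta)bm>k$ and use $\prod\phi\le\phi(R\epsilon)^\theta\prod\phi^{1-\theta}$. ∎

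### A.3 Consequences of Near-Optimality

The following reduction is the known link between VAEs, nonparametric mixtures and rate–distortion theory (Mattei and Frellsen, 2018; Yang and Mandt, 2022). For a probability measure $\mu$ on $\mathbb R^d$, put

$$
Z_\mu(x)=\int K(x-y)\,\mu(dy),\qquad\Phi(\mu)=-\mathbb P_n\log Z_\mu .
$$

Given $(f,q)$, let $\mu$ and $\hat q_i$ be the laws of $f(z)$ under $p$ and $q_i$. Let $\pi_i(dy)=K(x^{(i)}-y)\mu(dy)/Z_\mu(x^{(i)})$. By data processing,

$$
F\ge\Phi(\mu)+\frac1n\sum_i\mathrm{KL}(\hat q_i\|\pi_i).
$$

Every $\mu$ arises from a Borel decoder, and $q_i(dz)\propto K(x^{(i)}-f(z))p(dz)$ gives $F=\Phi(\mu)$. So $\inf F=\inf\Phi$. The near-minimizers of Theorem 1 therefore satisfy

$$
\frac1n\sum_i\mathrm{KL}(\hat q_i\|\pi_i)=o(1),\qquad\sup_{\mu'}\ \mathbb P_n\log\frac{Z_{\mu'}}{Z_\mu}=o(1).\tag{6}
$$

Applying this to $(\mu+\mu')/2$ gives $\mathbb P_n\log(1+Z_{\mu'}/Z_\mu)\le1$ for small $\alpha$. Hence

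$$
\mathbb P_n\{Z_{\mu'}>MZ_\mu\}\le1/\log M\qquad\text{for all }\mu'\text{ and all }M>1.\tag{7}
$$

This is a form of the competitive optimality of Bell and Cover (1980).

## Appendix B. Proof of Theorem 1(a)

Here $\chi<1$, so $b<1$, and $bm>k$. We first evaluate the true distribution as a candidate solution. We then show that its value is a dual certificate in the sense of Csiszár (1974), with slack for every wrong entry. Finally we pass to finite samples.

### B.1 A Candidate Solution

Define

$$
I_T(u)=\int_{\mathbb R^k}\prod_{j\in T}\phi_0\big(\nabla g_j(u)\cdot w\big)dw,\qquad G=\epsilon^k\varrho(u)I_T(u)\prod_{j\in S}\phi(\xi_j).
$$

The product inequality in Lemma 4 shows that $I_T$ is finite. It is positive and lower semicontinuous, hence bounded below on compact sets.

Let $\mu_0$ be the law of $\ell$. In $Z_{\mu_0}(x)=\int K(x-g(u'))\varrho(u')du'$, substitute $u'=u+\epsilon w$ and divide by $G$. Almost surely every $\xi_j\ne0$, and then the integrand converges pointwise to $\prod_{j\in T}\phi_0(\nabla g_j(u)\cdot w)/I_T(u)$. Fatou's lemma gives

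$$
\liminf Z_{\mu_0}(x)/G\ge1\quad\text{almost surely.}\tag{8}
$$

### B.2 Evaluation of All Other Solutions

Fix an admissible $\delta$ and put $W(y)=\chi^{-\mathrm{err}(y,\ell)}$, so that $1\le W\le\chi^{-d}$.

**Lemma 5.** *For every compact $C\subset U$,*

$$
\limsup_{\alpha\to0}\ \sup_{y\in\mathbb R^d}\ \mathbb E\big[\mathbf 1\{u\in C\}\,K(x-y)W(y)/G\big]\le1 .
$$

*Proof.* Let $\lambda_j(u,t)=\mathbb E[\phi(\xi_j-t)/\phi(\xi_j)\mid u]$. By (A2), $\mathbb E[|\xi_j-t|^{-b}\mid u]\le c$. Using (3) and $|\xi_j|^b\le|\xi_j-t|^b+|t|^b$, we obtain, for almost every $u$ and all $t$,

$$
\lambda_j(u,t)\le\min\{\Lambda_\beta,\ 1+c|t|^b\}+c\epsilon^{b/2}.\tag{9}
$$

By conditional independence, the expectation in the lemma is the average over $|T|=m$ of

$$
E_T=\int_C\frac{W(y)}{\epsilon^kI_T(u)}\prod_{j\in T}\phi\big(g_j(u)-y_j\big)\prod_{j\notin T}\lambda_j\big(u,y_j-g_j(u)\big)\,du .
$$

Take a sequence of points $y$ that realizes the limit superior. Let $u_T\in C$ minimize $\|g_T(u)-y_T\|_\infty$. Pass to a subsequence along which each $u_T$ converges and each $(g_j(u_T)-y_j)/\epsilon$ converges in $[-\infty,\infty]$. Let $A_T$ be the set of $j$ for which this limit is finite. Call $T$ *active* if $T\subset A_T$.

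If $|A|>h$, then $g_A$ is an injective immersion by (A1). By compactness,

$$
\|g_A(u)-g_A(u')\|\ge c\|u-u'\|\qquad(u,u'\in C).\tag{10}
$$

*One pattern.* By (9) and Lemma 4, restricting $E_T$ to the region $\|g_T(u)-y_T\|_\infty\le R\epsilon$ changes it by at most $cR^{-b\theta}$. If $T$ is inactive, this region is eventually empty for each $R$, so $E_T\to0$.

If $T$ is active, (10) confines the region to $u=u_T+\epsilon w$ with $w$ bounded. For $j\in A_T$ we have $|g_j(u)-y_j|=O(\epsilon)=o(\delta)$ there. The $j$-th factor of $W$ then tends to one, and $\lambda_j\le1+o(1)$. For $j\notin A_T$, that factor times $\lambda_j$ is at most $\Lambda_\beta/\chi+o(1)=1/\nu+o(1)$. Now linearize $g_T$, apply (4) and the lower semicontinuity of $I_T$, and let $R\to\infty$. This gives

$$
\limsup E_T\le\nu^{-(d-|A_T|)}.
$$

*All patterns.* Let $\mathcal A$ be the family of distinct sets $A_T$ with $T$ active. If $|A_T\cap A_{T'}|>h$, then (10) gives $\|u_T-u_{T'}\|=O(\epsilon)$, and so $A_T=A_{T'}$. Distinct members of $\mathcal A$ therefore share at most $h$ elements.

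For $A\in\mathcal A$ put $r_A=d-|A|\le s$. The fraction of patterns $T$ contained in $A$ is $\prod_{i=0}^{r_A-1}\frac{s-i}{d-i}$. Hence the limit superior is at most

$$
\sum_{A\in\mathcal A}\ \prod_{i=0}^{r_A-1}\frac{1-i/s}{1-i/d}\ \le\ \sum_{A\in\mathcal A}\exp\left[-\binom{r_A}2\frac m{sd}\right].
$$

This is at most one if $|\mathcal A|\le1$. Otherwise, distinct members satisfy $2m\le|A|+|A'|\le d+h$. That is impossible under the first option of (A3). Under the second, it gives $r_A\ge m-h$ for every $A$. Also $|\mathcal A|\le\binom d{h+1}$, because distinct members share no subset of size $h+1$. The sum is again at most one. ∎

### B.3 Finite Samples

For $C\subset U$ compact and $B\ge1$, let $\mathcal E$ be the event $\{u\in C,\ \|\xi\|_\infty\le B\}$.

**Lemma 6.** *If $n/n_*\to\infty$, then $\sup_y\mathbb P_n[\mathbf 1_{\mathcal E}K(x-y)W(y)/G]\le1+o_P(1)$.*

*Proof.* Let $\zeta_y$ be the variable being averaged. On $\mathcal E$ we have $G\ge c\epsilon^{k+bs}$, so $0\le\zeta_y\le M$ with $M=cn_*$.

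Choose $b'$ with $b<b'<\min\{1,2b\}$. By (2), $\phi(r)^2\le\epsilon^{b'}|r|^{-b'}$. Then (A2) and Lemma 4 give

$$
\mathbb E\zeta_y^2\le cM^2\epsilon^{k+b's}\le cM\epsilon^\gamma,\qquad\gamma=(b'-b)s>0.
$$

With $t=\gamma L/M$, we have $\log\mathbb Ee^{t(\zeta_y-\mathbb E\zeta_y)}\le e^{tM}\mathbb E\zeta_y^2/M^2\le c/M$. So for fixed $\eta>0$,

$$
\Pr\{\mathbb P_n\zeta_y>\mathbb E\zeta_y+\eta\}\le\exp\big[-(n/M)(\eta\gamma L-c)\big].
$$

Since $n/M\to\infty$, this is smaller than any power of $\epsilon$.

Take a fixed cube that contains all values of $x$ and $\ell$ on $\mathcal E$ with margin one. Clipping $y$ to this cube does not decrease $K$ and does not change $W$, so we may restrict $y$ to it. On $\mathcal E$, the function $\log\zeta_y$ is $c\epsilon^{-3/2}$-Lipschitz in $y$. A union bound over a grid of spacing $\epsilon^2$, together with Lemma 5, completes the proof. ∎

### B.4 Completing the Proof

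Let $Z^W=\int K(x-y)W(y)\mu(dy)$. Fix $\eta>0$ and choose $\mathcal E$ with probability greater than $1-\eta$. Put $\mathcal E'=\mathcal E\cap\{G\le e^\eta Z_{\mu_0}\}$. By (8), $\mathbb P_n(\mathcal E')\ge1-\eta$ with probability tending to one.

Apply (6) to $\mu'=(\mu+\mu_0)/2$. The quantity $\log(Z_{\mu'}/Z_\mu)$ is at least $\frac12\log(Z_{\mu_0}/Z_\mu)$, and also at least $-\log2$. Using the first bound on $\mathcal E'$ and the second elsewhere gives

$$
\mathbb P_n\big[\mathbf 1_{\mathcal E'}\log(Z_{\mu_0}/Z_\mu)\big]\le2\eta+o_P(1).
$$

Lemma 6 and $\log a\le a-1$ give $\mathbb P_n[\mathbf 1_{\mathcal E'}\log(Z^W/G)]\le\eta+o_P(1)$. Adding these bounds and using the definition of $\mathcal E'$,

$$
\mathbb P_n\big[\mathbf 1_{\mathcal E'}\log(Z^W/Z_\mu)\big]\le4\eta+o_P(1).
$$

For sample $i$, Gibbs' inequality relative to $\pi_i$ states that

$$
\log(1/\chi)\,\mathbb E_{\hat q_i}\mathrm{err}(y,\ell^{(i)})\le\log(Z^W/Z_\mu)+\mathrm{KL}(\hat q_i\|\pi_i).
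$$

Use this on $\mathcal E'$ and $\mathrm{err}\le d$ elsewhere. By (6), $\mathrm{Err}_\delta\le4\eta/\log(1/\chi)+d\eta+o_P(1)$. Since $\eta$ is arbitrary, $\mathrm{Err}_\delta=o_P(1)$.

Finally, let $\bar\mu=\frac1n\sum_i\hat q_i$. By what was just proved, $\bar\mu$ converges weakly to $\mu_0$ in probability. The identity

$$
\frac1n\sum_i\mathrm{KL}(\hat q_i\|\mu)=\frac1n\sum_i\mathrm{KL}(\hat q_i\|\bar\mu)+\mathrm{KL}(\bar\mu\|\mu)
$$

gives $F\ge\Phi(\bar\mu)+\mathrm{KL}(\bar\mu\|\mu)$. Thus $\mathrm{KL}(\bar\mu\|\mu)\to0$, and $\mu$ has the same limit. ∎

## Appendix C. Proof of Theorem 1(b) and (c)

By (6) and Pinsker's inequality, we may replace $\hat q_i$ by $\pi_i$ in all the conclusions.

### C.1 The Case $\chi>1$

The conditional expectation defining $\Lambda_\beta$ is lower semicontinuous in $t$, so its supremum may be taken over rational $t$. Hence there are $j$, $t\ne0$ and $M>1$ with the following property. If

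$$
\sigma=x_j-\ell_j,\qquad R=\min\{M,|\sigma/(\sigma-t)|^b\},
$$

then $\mathbb E[R\mid u]>1$ with positive probability. Since $g$ is injective, there is a continuous $a:\mathbb R^d\to[0,1]$ with $\mathbb E[a(\ell)(R-1)]>0$. After multiplying $a$ by a small constant, we have $a\le1/2$ and

$$
\gamma:=\mathbb E\log\big[1+a(\ell)(R-1)\big]>0.
$$

Form $\mu'$ by drawing $y\sim\mu$ and adding $t$ to $y_j$ with probability $a(y)$. Jensen's inequality gives, for sample $i$,

$$
\log\frac{Z_{\mu'}}{Z_\mu}\ge\mathbb E_{\pi_i}\log\left[1+a(y)\left(\frac{\phi(x_j-y_j-t)}{\phi(x_j-y_j)}-1\right)\right].
$$

The integrand is always at least $-\log2$. If $\|y-\ell\|_\infty\le\delta$ and $\sqrt\epsilon\le\delta$, then by (3) it is at least

$$
H_\delta=\inf_{\|y-\ell\|_\infty\le\delta}\log\big[1+a(y)(R_\delta-1)\big],\qquad R_\delta=\min\left\{M,\frac{(|\sigma|-\delta)_+^b}{(|\sigma-t|+\delta)^b}\right\}.
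$$

We have $-\log2\le H_\delta\le\log M$, and $\mathbb EH_\delta\to\gamma$ as $\delta\to0$. Fix $\delta\le 1$ with $\mathbb EH_\delta>\gamma/2$. Then (6) gives

$$
\log(2M)\,\frac1n\sum_i\pi_i\big(\|y-\ell^{(i)}\|_\infty>\delta\big)\ge\gamma/2-o_P(1).
$$

This bounds $\mathrm{Err}_1$ away from zero.

### C.2 The Case $\beta\le1$

Fix $j$, $B$ and $\delta$. Form $\mu'$ from $\mu$ by redrawing $y_j$ uniformly from $[-B-1,B+1]$. For a sample with $|x_j|\le B$, (2) gives

$$
\frac{Z_{\mu'}}{Z_\mu}\ge M_\epsilon\,\pi_i(|y_j-x_j|>\delta),\qquad M_\epsilon=\frac{\delta^b}{2B+2}\int_{\sqrt\epsilon}^1r^{-b}\,dr.
$$

Since $b\ge1$, we have $M_\epsilon\to\infty$. By (7), all such samples, apart from a vanishing fraction of the data, have $\pi_i(|y_j-x_j|>\delta)\le M_\epsilon^{-1/2}$. Let $B\to\infty$ and sum over $j$.

### C.3 Large $\beta$ or Small $n$

Choose $C$, $B$ and $\delta_0>0$ so that the event

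$$
\mathcal E=\{u\in C,\ 2\delta_0\le|\xi_j|\le B\text{ for all }j\}
$$

has probability greater than $1-\eta/4$. For $\delta\le\delta_0$, let $Z^\delta$ be the part of $Z_\mu$ coming from $\|y-\ell\|_\infty\le\delta$. We must bound $\mathbb P_n[Z^\delta/Z_\mu]$.

On $\mathcal E$, every such $y$ has $\prod_{j\in S}\phi(x_j-y_j)\le c\epsilon^{bs}$. Apply (5) and Lemma 4 to the remaining factors, for each $T$, and integrate over $\mu$. With probability tending to one,

$$
\mathbb P_n[\mathbf 1_{\mathcal E}Z^\delta]\le c\epsilon^{bs}\Big(Q+\frac{\log n}n\Big),\qquad Q=\begin{cases}\epsilon^k,&bm>k,\\ \epsilon^{bm}\delta^{k-bm},&bm<k,\end{cases}
$$

where $c$ does not depend on $\delta$.

Let $\mu'$ be the equal mixture of the empirical law of the $x^{(i)}$ and a point mass at the origin. On $\mathcal E$ we have $Z_{\mu'}\ge c(1/n+\epsilon^{bd})$. By (7), for any fixed $M>1$,

$$
\mathbb P_n\frac{Z^\delta}{Z_\mu}\le\frac\eta4+\frac1{\log M}+cM\epsilon^{bs}\,\frac{nQ+\log n}{1+n\epsilon^{bd}}+o_P(1).
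$$

Take $\log M=4/\eta$. The term with $\log n$ vanishes, because $\log n\le\log(1+n\epsilon^{bd})+bdL$. If $bm>k$, the term with $Q$ is at most $cMn/n_*\to0$. If $bm<k$, it is at most $cM\delta^{k-bm}$, which is below $\eta/4$ for small $\delta$. ∎

## Appendix D. Proof of Theorem 2

Fix $\eta\in(0,1)$. Let $\mathcal E$ be as in Lemma 6, and let $\omega$ be the weight for tame data in Lemma 4. Define

$$
\tilde G=G\ \text{ on }\mathcal E,\qquad\tilde G=\frac{\epsilon^{k+bs}}{\eta\,\omega(u)}\ \text{ off }\mathcal E.
$$

Gibbs' inequality relative to the prior gives, for every $(f,q)$,

$$
\log(1/\chi)\,\mathrm{Err}_\delta\le\big(F+\mathbb P_n\log\tilde G\big)+\mathbb P_n\log(Z^W/\tilde G).\tag{11}
$$

We bound the two terms in turn.

### D.1 A Candidate Solution

Use the true decoder. Encode a sample by $\mathcal N(u,\alpha\Sigma)$ in the first $k$ latent coordinates, and by the prior in the others. With $D=Dg_T(u)$, take $\Sigma=(bD^\top D)^{-1}$ on $\mathcal E$ and $\Sigma=I$ off $\mathcal E$. The KL term equals

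$$
kL-\log\varrho(u)-\tfrac12\log\det(2\pi e\Sigma)+\tfrac\alpha2\operatorname{tr}\Sigma .
$$

Let $w\sim\mathcal N(0,\Sigma)$. By (3), on $\mathcal E$ the sample's contribution to $F+\mathbb P_n\log\tilde G$ is at most

$$
\begin{aligned}
&-\mathbb E_w\sum_{j\in T}\log\phi\big(g_j(u+\epsilon w)-g_j(u)\big)+b\,\mathbb E_w\sum_{j\in S}\log\Big(1+\frac{c\epsilon\|w\|+\sqrt\epsilon}{|\xi_j|}\Big)\\
&\qquad+\log I_T(u)-\tfrac12\log\det(2\pi e\Sigma)+\tfrac\alpha2\operatorname{tr}\Sigma .
\end{aligned}
$$

By (2), (A2) and dominated convergence, this tends in $L^1$ on $\mathcal E$ to $\mathrm{KL}(\mathcal N(0,\Sigma)\|\pi_{u,T})$, where

$$
\pi_{u,T}(w)=\prod_{j\in T}\phi_0(\nabla g_j(u)\cdot w)\big/I_T(u).
$$

Section D.3 shows that this divergence is at most $\Delta$.

Off $\mathcal E$, (2) bounds the contribution by

$$
c\big(1+\|u\|^2+\log(1+\|\xi\|)\big)+\log\frac1{\eta\,\omega(u)}.
$$

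This bound is integrable, and does not depend on $\alpha$ or $\mathcal E$. Choose $\mathcal E$ so large that its integral off $\mathcal E$ is below $\eta$. Comparing the given $(f,q)$ with the candidate yields

$$
F+\mathbb P_n\log\tilde G\le\Delta+\tau/(2\beta)+\eta+o_P(1).\tag{12}
$$

The same candidate shows that $F=O_P(L)$.

### D.2 Uniform Control over Decoders

Lemma 4, (2) and (A2) give $\sup_y\mathbb E[\omega(u)K(x-y)]\le c\epsilon^{k+bs}$. Combining this with Lemma 5,

$$
\sup_y\mathbb E\big[K(x-y)W(y)/\tilde G\big]\le1+c\eta+o(1),\tag{13}
$$

where $c$ does not depend on $\eta$ or $\mathcal E$.

Under (ii), the same bound holds for $\mathbb P_n$, up to $o_P(1)$. On $\mathcal E$ this is Lemma 6, and off $\mathcal E$ it follows from (5) applied to $\omega K$. By Jensen's inequality, the last term of (11) is at most $c\eta+o_P(1)$, uniformly in $f$.

Under (i), we use an argument in the style of Barron and Cover (1991). For a fixed $f$, the variables $Z^W/\tilde G$ are independent across samples, with means bounded by (13). Apply Markov's inequality to their product. Outside an event of probability $e^{-n\eta}$, the last term of (11) is at most $(c+1)\eta+o(1)$. A union bound covers the net.

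Now replace the given $f$ by a nearest point of the net, keeping the encoders. This changes $F$ and $\mathrm{Err}_\delta$ by at most

$$
c\epsilon^{1/2}\Big(1+\frac1n\sum_i\mathbb E_{q_i}\|z\|\Big).
$$

Gibbs' inequality gives $\mathbb E_{q_i}\|z\|^2\le4\,\mathrm{KL}(q_i\|p)+2\kappa$. Since $K\le1$, the average KL term is at most $F=O_P(L)$. The change is therefore $o_P(1)$.

In both cases, (11) and (12) prove the theorem on letting $\eta\to0$.

### D.3 The Value of $\Delta$

For gapped variances, $\pi_{u,T}=\mathcal N(0,\Sigma)$, so the divergence is zero.

For plain variances, $\phi_0(t)\ge e^{-bt^2/2}$. The divergence is thus at most $\log(I_T/I^0)\le I_T/I^0-1$, where $I^0=\int e^{-b\|Dw\|^2/2}dw$. Change variables so that the rows $a_j$ of $D$ satisfy $\sum_ja_ja_j^\top=I$. Then $\|a_j\|^2\le\lambda$, and the two integrands agree where $\lambda\|w\|^2\le1$. Elsewhere, concavity of $\rho$ gives

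$$
\sum_j\rho\big((a_j\cdot w)^2\big)\ge\rho(\lambda\|w\|^2)/\lambda .
$$

So the integrand of $I_T$ is at most $(e\lambda\|w\|^2)^{-M/2}$ there, with $M=b/\lambda\ge6k$. In polar coordinates,

$$
\frac{I_T}{I^0}-1\le\frac k{M-k}\,\frac{(M/2)^{k/2}}{\Gamma(k/2+1)}\,e^{-M/2}\le\Big(\frac{eM}k\Big)^{k/2}e^{-M/2}\le e^{-M/4}.
$$

The last step uses $1+\log a\le a/2$ for $a\ge6$.

For diagonal encoders, take $\Sigma=(b\,\mathrm{diag}[D^\top D])^{-1}$ on $\mathcal E$. This adds at most

$$
\mathrm{KL}\big(\mathcal N(0,\Sigma)\,\|\,\mathcal N(0,(bD^\top D)^{-1})\big)=-\tfrac12\log\det R
$$

to the bound. ∎

## Appendix E. Proof of Theorem 3

Here $b=1$, and $F$ denotes the population cost.

### E.1 A Lower Bound

Let $H(y)=\#\{j\in S:|y_j-x_j|\le\delta\}$. By (2), $\int_{-\delta}^\delta\phi\le c\epsilon L$, and $\phi(r)\le\epsilon/\delta$ for $|r|>\delta$. Since $m>k$, Lemma 4 and (A2) give

$$
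\sup_y\mathbb E\big[\omega(u)K(x-y)L^{-H(y)}\big]\le c\epsilon^{k+s}.
$$

Gibbs' inequality, Jensen's inequality and the integrability of $\log\omega$ now imply

$$
F\ge(k+s)L-\mathbb E\,H(f(z))\log L-O(1).\tag{14}
$$

### E.2 A Candidate Solution

The construction uses the logarithmic excess volume of a hyperbolic cross, familiar from multiplicative Diophantine approximation (Gallagher, 1962).

Let $N=\lceil\epsilon^{-1/4}\rceil$, and draw $Y_1,\dots,Y_N$ independently and uniformly from $[0,1]^s$. For $v\in[0,1]^s$ put $\Pi_l=\prod_j|v_j-Y_{lj}|$. Each factor is stochastically smaller than a uniform variable on $[0,1]$. Hence

$$
\Pr\{\Pi_l\le a\}\ge\frac{a\log^{s-1}(1/a)}{(s-1)!}\qquad(0<a<1).
$$

With $a_0=1/(N\log^{s-1}N)$, it follows that $\Pr\{\min_l\Pi_l>ta_0\}\le e^{-ct}$ for $1\le t\le\sqrt N$. Since $\Pi_l\le1$, we get $\mathbb E\log^+(\min_l\Pi_l/a_0)=O(1)$. The chance that any $|v_j-Y_{lj}|$ is below $\sqrt\epsilon$ is $O(\epsilon^{1/4})$. Therefore, uniformly in $v$,

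$$
\mathbb E\min_l\sum_j\log\max\{|v_j-Y_{lj}|,\sqrt\epsilon\}\le-\log N-(s-1)\log L+O(1).\tag{15}
$$

Fix points $Y_l$ for which (15) holds when $v$ is the random fractional part of $x_S$.

Consider the label $(T,\lfloor u/\epsilon\rfloor,\lfloor x_S\rfloor)$. Its entropy is at most $kL+O(1)$, because $u$ is Gaussian and $\mathbb E\|x\|<\infty$. For each label and each $l\le N$, create the codeword

$$
y_T=g_T(\epsilon\lfloor u/\epsilon\rfloor),\qquad y_S=\lfloor x_S\rfloor+Y_l.
$$

Give it a weight $w$ equal to the probability of the label divided by $N$. By (2) and (15),

$$
\mathbb E\min_{\text{codewords}}\big[\log(1/w)-\log K(x-y)\big]\le(k+s)L-(s-1)\log L+O(1).\tag{16}
$$

Clip all codewords to $[-1/\epsilon,1/\epsilon]^d$. Every point $y$ of this cube satisfies $-\log K(x-y)\le c(L+\log(1+\|x\|))$. Clipping can increase the cost only when $\|x\|_\infty>1/\epsilon$, so it adds $o(1)$ to (16).

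Assign the codewords disjoint subintervals of $[0,1]$ with lengths $w$. Let $f(z)$ be the codeword whose interval contains $z_1$, or zero if there is none. Given $x$, select the minimizing codeword. Let $z_1$ be Gaussian, centered in its interval, with standard deviation $w/\log L$. The other latent coordinates follow the prior.

The KL term is at most $\log(1/w)+\log\log L+1$. The probability of leaving the interval is at most $2e^{-(\log L)^2/8}=o(1/L)$, which adds $o(1)$ to the cost. Thus

$$
\inf F\le(k+s)L-(s-1)\log L+\log\log L+O(1).
$$

Comparing this with (14) and dividing by $\log L$ proves the theorem. ∎
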